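# Local Minimizers of Sorted Nonconvex Proximal Problems: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evaluating the proximal operator of a sorted nonconvex penalty, such as sorted $\ell_q$ with $0<q<1$, amounts to solving a nonconvex isotonic problem. Gagneux, Massias and Soubies characterized the local minimizers of this problem by conditions on their constant blocks. We give a short, self-contained proof of their theorem, and correct its statement in three boundary cases where it fails as printed. A two-line comparison of derivatives replaces the study of variation profiles, and a compactness argument replaces the decomposition of perturbations. The same tools give short proofs of their two other theorems, on the Pool Adjacent Violators (PAV) algorithm and on global minimizers. As a by-product, we show that their heuristic D-PAV is exact under their own hypothesis on the regularization parameters.

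## I. Introduction

Many estimators of sparse signals are solutions of
$$\min_{\mathbf x\in\mathbb R^p}\ f(\mathbf x)+\Psi(\mathbf x),$$
where $f$ measures the fit to the data and $\Psi$ is a penalty. To obtain clusters of coefficients as well as zeros, one may use a *sorted* penalty
$$\Psi(\mathbf x)=\sum_{i=1}^p\lambda_i\,\psi(|x_{(i)}|),\qquad \lambda_1\ge\dots\ge\lambda_p\ge0,$$
where $|x_{(1)}|\ge\dots\ge|x_{(p)}|$. The choice $\psi(z)=z$ gives SLOPE [1], [2]. Concave choices, studied in [3], shrink large coefficients less.

Proximal algorithms need $\operatorname{prox}_\Psi$, whose evaluation is a separable problem under ordering constraints. When this problem is convex, the PAV algorithm solves it [4], [5]. The role of a mean value property of pooled values in such algorithms is examined in [6]. Nonconvex isotonic problems have been treated by submodular optimization [7], and by dynamic programming and a variant of PAV that reaches a stationary point [8].

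The closest work is that of Gagneux, Massias and Soubies [9], which covers sorted $\ell_q$ and sorted log-sum. Its main result, [9, Thm. IV.1], describes all local minimizers of the proximal problem. From it, the authors deduce that PAV returns a local minimizer [9, Thm. IV.2] and obtain a necessary condition for global optimality [9, Thm. IV.3]. We know of no other proof of these results.

*Contributions and Outline.* Section II fixes the setting. Sections III-A and III-B contain the whole proof of the **characterization of local minimizers** (Theorem III.1). Section III-C proves the **local optimality of PAV** (Theorem III.2). Section III-D recovers the **necessary condition on global minimizers** (Theorem III.3) and states the **exactness of D-PAV** (Theorem III.4), which is not needed for the other results and is proved in Appendix A. Appendix B gives the counter-examples that force our corrections. No result of [9] is used in the proofs.

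## II. Background on the Sorted Proximal Problem

### A. Setting and Notation

Let $\mathcal K_p^+=\{\mathbf x: x_1\ge\dots\ge x_p\ge0\}$. After removing signs, sorting the input and absorbing the stepsize into the $\lambda_i$, the proximal problem at $\mathbf y\in\mathcal K_p^+$ becomes
$$\min_{\mathbf x\in\mathcal K_p^+}\ P(\mathbf x):=\sum_{i=1}^pF_i(x_i),\qquad F_i(z):=\tfrac12(z-y_i)^2+\lambda_i\psi(z).\tag{$P_p$}$$
We write $(P_k)$ for the problem formed with the first $k$ terms and $\mathcal L_k$ for its set of local minimizers. The set $\mathcal L_0$ consists of the empty vector.

A *block* is a nonempty set $B=[\![a,b]\!]$ of consecutive indices. A *prefix* of $B$ is a sub-block containing $a$, and a *suffix* is a sub-block containing $b$. Thus $B$ itself is both. A *cut* $(A,C)$ of $B$ is a partition into a prefix $A$ and a suffix $C$. The *maximal blocks* of $\mathbf u\in\mathcal K_p^+$ are the maximal sets of indices on which $\mathbf u$ is constant.

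Let $\bar y_B$ and $\bar\lambda_B$ denote averages over $B$, and set
$$F_B:=\sum_{i\in B}F_i,\qquad g_B(z):=\frac{F_B'(z)}{|B|}=z-\bar y_B+\bar\lambda_B\,\psi'(z)\quad(z>0).$$

**Hypothesis II.1.** The following conditions are assumed throughout.

1. $\psi$ is continuous, non-decreasing and concave on $[0,\infty)$, with $\psi(0)=0$.
2. $\psi$ is continuously differentiable on $(0,\infty)$, and $\psi'$ is convex.
3. No $F_B$ is constant on an interval of positive length.

This contains the setting of [9, Hyp. IV.1], where $\psi''$ exists and is increasing outside a finite set, so that $\psi'$ is convex. If "increasing" is read strictly, item 3 is automatic. If it is read weakly, item 3 is implicit in [9], whose statements refer to the unique positive local minimizer of $F_B$.

### B. The PAV Algorithm

Suppose that each block $B$ has a value $\chi(B)\ge0$. PAV starts from the partition into singletons. It repeatedly merges a block $B_1$ with the next block $B_2$, doing so only when $\chi(B_1)\le\chi(B_2)$. It stops with a partition whose values are non-increasing, and returns the vector equal to $\chi(B)$ on each of its blocks $B$. We allow any order of merges, which includes the forward and backward passes of [9, Alg. 2].

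## III. Minimizers of the Sorted Nonconvex Proximal Problem

### A. Scalar Problems

The function $g_B$ is convex, and it is positive for $z>\bar y_B$. Hence $\{z>0:g_B(z)<0\}$ is a bounded open interval, possibly empty. We define
$$\chi(B):=\sup\{z>0:\ g_B(z)<0\},\qquad\sup\emptyset:=0.\tag{1}$$
Convexity of $\psi'$ is used in a similar way for scalar proximal operators in [10].

We say that $F_B$ *increases after* $t\ge0$ if $g_B>0$ on some interval $(t,t+\varepsilon)$. It *decreases before* $t>0$ if $g_B<0$ on some interval $(t-\varepsilon,t)$. Each property passes from $F_A$ and $F_C$ to $F_A+F_C$.

**Proposition III.1** (Sign of the derivative). *Let $B$ be a block.*

- (a) *Immediately to the right of any $t\ge0$, and immediately to the left of any $t>0$, $g_B$ has a constant nonzero sign.*
- (b) *$F_B$ increases after every $t\ge\chi(B)$. If it decreases before $t$, then $t\le\chi(B)$.*
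- (c) *For $t>0$, $F_B$ decreases before $t$ and increases after $t$ if and only if $t=\chi(B)$. In that case $g_B(t)=0$.*

*Proof.* A convex function with three zeros vanishes on an interval. So the continuous function $g_B$ has at most two zeros, which gives (a). Items (b) and (c) follow because $\chi(B)$ is the right end of the interval $\{g_B<0\}$. ∎

In particular, $F_B$ has no local minimizer on $[0,\infty)$ outside $\{0,\chi(B)\}$.

**Lemma III.1** (Comparison). *Let $A,D$ be blocks with $\bar\lambda_D\le\bar\lambda_A$ and $0<\chi(A)\le\chi(D)$. Then $F_D$ decreases before $\chi(A)$.*

*Proof.* The function $g_D-g_A=\text{const}-(\bar\lambda_A-\bar\lambda_D)\psi'$ is non-decreasing, and $g_D=0\le g_A$ at $\chi(D)$. Hence $g_D\le g_A$ on $(0,\chi(D)]$, and $g_A<0$ just before $\chi(A)$. ∎

The condition $\bar\lambda_D\le\bar\lambda_A$ holds whenever $D$ lies to the right of $A$ or is a suffix of $A$. For a cut $(A,C)$ of $B$, we obtain
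$$\chi(A)\le\chi(C)\ \Longrightarrow\ \chi(A)\le\chi(B).\tag{2}$$
Indeed, if $\chi(A)>0$, then $F_A$ and $F_C$ both decrease before $\chi(A)$, and so does $F_B$.

### B. Characterizing the Local Minimizers

**Theorem III.1** (Local minimizers). *A vector $\mathbf u\in\mathcal K_p^+$ belongs to $\mathcal L_p$ if and only if each of its maximal blocks $B$, with value $v$, satisfies the following conditions.*

- (i) *$v\in\{\chi(B),0\}$.*
- (ii) *If $v=\chi(B)$, every cut $(A,C)$ of $B$ satisfies*
$$\chi(A)\le\chi(B)\le\chi(C)\qquad\text{or}\qquad\chi(A)\ge\chi(C)\ge\chi(B).$$
- (iii) *If $v>0$, then for every cut $(A,C)$ of $B$, $F_A$ increases after $v$ and $F_C$ decreases before $v$. If $v=0$, then $F_A$ increases after $0$ for every prefix $A$ of $B$.*

*Proof.* By Proposition III.1(c), conditions (i) and (iii) together are equivalent to:

> $(\star)$ $F_A$ increases after $v$ for every prefix $A$ of $B$. If $v>0$, $F_C$ decreases before $v$ for every suffix $C$ of $B$.

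*Condition $(\star)$ is necessary.* Slightly raising $\mathbf u$ on a prefix of $B$ preserves feasibility. So does slightly lowering it on a suffix, when $v>0$. At a local minimizer these moves cannot decrease $P$, so Proposition III.1(a) gives $(\star)$.

*Condition $(\star)$ is sufficient.* Choose $\varepsilon>0$ that works in the finitely many conditions $(\star)$ and is smaller than every gap between distinct values of $\mathbf u$. Let $\mathbf x$ minimize $P$ on the compact set
$$Q=\{\mathbf x\in\mathcal K_p^+:\|\mathbf x-\mathbf u\|_\infty\le\varepsilon\}.$$
Suppose that $\mathbf x$ differs from $\mathbf u$ on a maximal block $B=[\![a,b]\!]$ of $\mathbf u$, with value $v$. Then $x_a>v$ or $x_b<v$. In the first case, slightly lower $\mathbf x$ on the prefix $\{i\in B:x_i=x_a\}$. In the second, slightly raise it on the suffix $\{i\in B:x_i=x_b\}$. The move stays in $Q$ and, by $(\star)$, strictly decreases $P$. This is impossible, so $\mathbf x=\mathbf u$ and $\mathbf u\in\mathcal L_p$.

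*Condition $(\star)$ implies (ii).* By Proposition III.1(b), and trivially if $v=0$,
$$v\le\chi(C)\quad\text{for every suffix $C$ of $B$.}\tag{3}$$
If $v=\chi(B)$, every cut therefore has $\chi(B)\le\chi(C)$. When $\chi(A)\ge\chi(C)$, this is the second alternative. Otherwise (2) gives the first. ∎

*Remark III.1 (The statement in [9]).* Theorem III.1 is [9, Thm. IV.1], with the last sentence of its second item displayed as (iii). Monotonicity at a point is one-sided, as in the sufficiency proof of [9]. There are two changes.

1. The threshold of [9] is $\tau(\lambda)=\inf_{z>0}(z+\lambda\psi'(z))$. By (1), $\chi(B)$ is the positive local minimizer, denoted $\rho^+(\bar y_B,\bar\lambda_B)$ there, when $\bar y_B>\tau(\bar\lambda_B)$, and is $0$ otherwise. In [9], $\rho^+$ is also used when $\bar y_B=\tau(\bar\lambda_B)$, although $F_B$ is then strictly increasing.
2. On a zero block, [9] imposes nothing if $\chi(B)>0$. If $\chi(B)=0$, it asks that both $F_A$ and $F_C$ increase. The correct condition in both cases is the one in (iii).

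Appendix B shows that the printed theorem is false in each of these three cases. Elsewhere the two statements coincide. For sorted $\ell_q$ with $\lambda_p>0$, the second change has no effect, since every block function increases after $0$.

*Remark III.2 (The proof in [9]).* The original proof locates the inflection point of each scalar objective and classifies its variation profiles. It establishes a merging lemma, which contains the strict case of (2), by a case analysis that compares inflection points. It then derives (ii) separately for zero and positive blocks. For sufficiency, it writes an arbitrary perturbation as a sum of prefix and suffix steps and follows the objective along them.

We keep only the classical test moves used for necessity. Lemma III.1 removes the need for second derivatives, inflection points and profiles. Minimizing over $Q$ leaves a single move to examine.

### C. Local Optimality of the PAV Algorithm

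A sum is negative only if one of its terms is. Hence every cut $(A,C)$ of $B$ satisfies
$$\chi(B)\le\max(\chi(A),\chi(C)).\tag{4}$$

**Theorem III.2** (PAV). *With the rule (1), the output $\mathbf w$ of PAV belongs to $\mathcal L_p$.*

Inequality (4) and the invariant (5) below also appear in [9]. We check the invariant on a single merge, so the history of forward and backward passes plays no role.

*Proof.* Call a block $B$ *tight* if $\chi(A)\le\chi(C)$ for all its cuts $(A,C)$. By (2) and (4), these cuts then satisfy
$$\chi(A)\le\chi(B)\le\chi(C).\tag{5}$$
Singletons are tight. Let $B_1,B_2$ be consecutive tight blocks with $\chi(B_1)\le\chi(B_2)$, and let $(A,C)\ne(B_1,B_2)$ be a cut of their union.

- If $A=B_1\cup A'$ with $A'$ a prefix of $B_2$, then (4) and (5) give $\chi(A)\le\chi(B_2)\le\chi(C)$.
- If $C=C'\cup B_2$ with $C'$ a suffix of $B_1$, then (5) gives $\chi(A)\le\min(\chi(C'),\chi(B_2))$. If $\chi(A)>0$, Lemma III.1 shows that $F_{C'}$ and $F_{B_2}$, hence $F_C$, decrease before $\chi(A)$. So $\chi(A)\le\chi(C)$.

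Thus every block formed by PAV is tight. Merging adjacent blocks of equal value preserves tightness and, by (5), does not change $\mathbf w$. So each maximal block $B$ of $\mathbf w$ is tight, with value $\chi(B)$.

Condition $(\star)$ now follows from (5), by Proposition III.1(b) for prefixes and by Lemma III.1, applied to $(B,C)$, for suffixes $C$. ∎

Call a maximal block with value $v$ *capped* if $\chi(A)\le v$ for all its prefixes $A$. By (5), all maximal blocks of $\mathbf w$ are capped. The usual min-max argument of isotonic regression shows that no other local minimizer has this property.

**Proposition III.2** (Greatest local minimizer). *If all maximal blocks of $\mathbf x\in\mathcal K_p^+$ are capped, then $\mathbf u\le\mathbf x$ coordinatewise for every $\mathbf u\in\mathcal L_p$. Hence $\mathbf w$ is the greatest element of $\mathcal L_p$, and the only one whose maximal blocks are all capped.*

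*Proof.* Let $a$ be the first index of a maximal block of $\mathbf x$. Let $b$ be the last index of the maximal block of $\mathbf u$ containing $a$. Then $[\![a,b]\!]$ is a union of prefixes of maximal blocks of $\mathbf x$, all with values at most $x_a$. By (3) and (4), $u_a\le\chi([\![a,b]\!])\le x_a$. Since $\mathbf u$ is non-increasing, $\mathbf u\le\mathbf x$ on the whole block of $\mathbf x$ that starts at $a$. ∎

### D. Global Minimizers and the D-PAV Algorithm

Let $m(\lambda)$ be the least $m\ge0$ such that $z^2/2+\lambda\psi(z)$ is convex on $[m,\infty)$. Let
$$M(\lambda):=\inf\Big\{v>0:\ v\in\operatorname*{arg\,min}_{z\ge0}\ \tfrac12(z-\eta)^2+\lambda\psi(z)\ \text{ for some }\eta\ge0\Big\}.$$
This number is written $\rho^+(T(\lambda),\lambda)$ in [9], so the next assumption is [9, Hyp. IV.2].

**Hypothesis III.1.** Whenever $A$ is a prefix of a block $S$, we have $m(\bar\lambda_A)\le M(\bar\lambda_S)$.

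It holds, for instance, for sorted $\ell_q$ with a linear or concave sequence $(\lambda_i)$ [9, Ex. IV.3]. We use it as follows. Let $B$ be a maximal block of a local minimizer, with value $v>0$, and suppose that $B$ is a prefix of $S$. Then
$$v\ge M(\bar\lambda_S)\ \Longrightarrow\ B\text{ is capped}.\tag{6}$$
Indeed, for each prefix $A$ of $B$, $F_A$ is convex on $[v,\infty)$ and increases after $v$. So $g_A>0$ on $(v,\infty)$.

**Theorem III.3** (Global minimizers; [9, Thm. IV.3]). *Assume Hypothesis III.1, and write $c_i=\chi([\![i,p]\!])$. Let $i^\star$ be the largest $i\le p$ such that $(\mathbf u,c_i,\dots,c_i)\in\mathcal K_p^+$ for some $\mathbf u\in\mathcal L_{i-1}$. Every global minimizer of $(P_p)$ has one of the following forms:*

- *$(\mathbf u,0,\dots,0)$, with $\mathbf u\in\mathcal L_{i-1}$ for some $i\le p$;*
- *$(\mathbf u,c_{i^\star},\dots,c_{i^\star})$, with $\mathbf u\in\mathcal L_{i^\star-1}$.*

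*Proof.* As in [9], consider the last maximal block $B=[\![a,p]\!]$ of a global minimizer $\mathbf x$, with value $v$. Since $(\star)$ is a condition on each block separately, $\mathbf x_{1:a-1}\in\mathcal L_{a-1}$. This settles the case $v=0$. If $v>0$, then $v=c_a$ and $a\le i^\star$, so it remains to treat $a<i^\star$.

Setting $\mathbf x$ to zero on $B$ is feasible, so $F_B(v)\le F_B(0)$. Thus $v$ minimizes $F_B$ globally, $v\ge M(\bar\lambda_B)$, and $B$ is capped by (6). Take $\mathbf u\in\mathcal L_{i^\star-1}$ as in the definition of $i^\star$, and let $b$ end the maximal block of $\mathbf u$ containing $a$. Applying (3) to $\mathbf x$ and to $\mathbf u$ gives
$$v\le c_{i^\star}\le u_{i^\star-1}\le u_a\le\chi([\![a,b]\!])\le v.$$
So $c_{i^\star}=v$, and $\mathbf u$ equals $v$ on $[\![a,i^\star-1]\!]$. This block inherits the suffix conditions of $(\star)$ from $\mathbf u$ and the prefix conditions from $\mathbf x$. Hence $\mathbf x_{1:i^\star-1}\in\mathcal L_{i^\star-1}$, and $\mathbf x$ has the second form. ∎

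Let $\mathbf w^k$ be the output of PAV on $(P_k)$. The D-PAV algorithm [9, Alg. 1], initialized at $\mathbf 0$, returns the best of the candidates
$$(\mathbf w^k,0,\dots,0),\qquad 0\le k\le p.$$
In [9] it is a heuristic supported by experiments. Appendix A shows that (6) applies to every positive block of a global minimizer, which gives the following result.

**Theorem III.4** (Exactness of D-PAV). *Under Hypothesis III.1, every global minimizer of $(P_p)$ is one of these $p+1$ candidates. In particular, D-PAV returns a global minimizer.*

## IV. Conclusion

Local optimality in the sorted nonconvex proximal problem is decided by raising prefixes and lowering suffixes of blocks. Compactness shows that these moves suffice, and the order relations between pooled values follow from the monotonicity of $g_D-g_A$. The same tools identify the output of PAV as the greatest local minimizer. Under Hypothesis III.1, they also show that D-PAV computes the proximal operator exactly.

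## Appendix A: Proof of Theorem III.4

Global minimizers exist because $P$ is continuous and coercive. Let $\mathbf x$ be one, with $k$ positive entries. We may assume $k\ge1$. By $(\star)$, $\mathbf x_{1:k}\in\mathcal L_k$. By Proposition III.2, it suffices to show that each maximal block of $\mathbf x_{1:k}$ is capped. Fix such a block, with first index $a$ and value $v$, and put $S=[\![a,k]\!]$. By (6), it suffices to prove $v\ge M(\bar\lambda_S)$.

For $z>0$, define
$$h(z):=\frac{\psi(z)-z\psi'(z)}{z^2}=\int_0^1\frac{\psi'(sz)-\psi'(z)}{z}\,ds.$$
The integrand is $-(1-s)$ times the slope of $\psi'$ between $sz$ and $z$. Since $\psi'$ is non-increasing and convex, $h$ is non-negative and non-increasing. Direct expansion gives
$$F_i(z)-F_i(0)-zF_i'(z)=z^2\big(\lambda_ih(z)-\tfrac12\big).\tag{7}$$

Setting $\mathbf x$ to zero on $S$ is feasible, so $\sum_{i\in S}(F_i(x_i)-F_i(0))\le0$. Also $\sum_{i\in S}x_iF_i'(x_i)=0$, because $S$ is a union of positive maximal blocks $D$ and each $g_D$ vanishes at the value of $D$. Summing (7) yields
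$$0\ \ge\ \sum_{i\in S}x_i^2\big(\lambda_ih(x_i)-\tfrac12\big)\ \ge\ \sum_{i\in S}x_i^2\big(\lambda_ih(v)-\tfrac12\big)\ \ge\ \big(\bar\lambda_Sh(v)-\tfrac12\big)\sum_{i\in S}x_i^2.$$
The second inequality uses $x_i\le v$. The third is Chebyshev's sum inequality $\sum_S\lambda_ix_i^2\ge\bar\lambda_S\sum_Sx_i^2$, valid because both sequences are non-increasing. Hence $\bar\lambda_Sh(v)\le\frac12$.

Now let $\eta=v+\bar\lambda_S\psi'(v)$ and $G(z)=\frac12(z-\eta)^2+\bar\lambda_S\psi(z)$, so that $G'(v)=0$. Identity (7), written for $G$, gives $G(v)\le G(0)$. So $G'\le0$ at some point of $(0,v)$, and convexity of $G'$ forces $G'\ge0$ on $[v,\infty)$.

Within $(0,v]$, the set $\{G'\le0\}$ is an interval ending at $v$. The minimum of $G$ on $[0,v]$ is therefore $\min(G(0),G(v))=G(v)$. Thus $v$ minimizes $G$ on $[0,\infty)$, and $v\ge M(\bar\lambda_S)$. ∎

## Appendix B: Counter-Examples

Take $p=2$, $\psi(z)=\log(1+z)$ and $B=\{1,2\}$. The first three examples use $\boldsymbol\lambda=(4,1)$ and justify Remark III.1.

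*Equality at the threshold.* Let $\mathbf y=(3,0)$. Then $g_{\{1\}}(z)=(z-1)^2/(1+z)$ and $y_1=\tau(4)$. The convention of [9] gives the two singletons the values $1$ and $0$. So $(1,0)$ satisfies the printed conditions and is returned by PAV under that convention. It is not a local minimizer, because $F_1$ is strictly increasing.

*A zero block with $\chi(B)>0$.* Let $\mathbf y=(5,5)$. Then $g_B(0^+)=-5/2$, so $\chi(B)>0$ and $\mathbf 0$ is not a local minimizer. Yet $\mathbf 0$ satisfies the printed conditions.

*A zero block with $\chi(B)=0$.* Let $\mathbf y=(2,2)$. Then
$$g_{\{1\}}(z)=\frac{z^2-z+2}{1+z}>0,\qquad g_B(z)=\frac{z^2-z+1/2}{1+z}>0.$$
So $\chi(B)=0$, and $\mathbf 0\in\mathcal L_2$ by $(\star)$. The printed conditions fail, because $g_{\{2\}}(0^+)=-1$.

*Hypothesis III.1 cannot be dropped from Theorem III.4.* Let $\boldsymbol\lambda=(2.4,0)$ and $\mathbf y=(2.1,0.3)$. Then $g_{\{1\}}(z)=(z-0.5)(z-0.6)/(1+z)$ and $g_{\{2\}}(z)=z-0.3$. The candidates of D-PAV are $(0,0)$, $(0.6,0)$ and $(0.6,0.3)$, with
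$$P(0,0)=2.25,\qquad P(0.6,0)>P(0.6,0.3)=1.125+2.4\log1.6>2.253.$$
None is optimal, since $P(0.2,0.2)=1.81+2.4\log1.2<2.248$.
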